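# The Price of Drift in Pure Exploration: The Exact Trade-off Between Minimax and Instance Optimality for Nonparametric Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit experiment with bounded rewards can remain valid when the reward distributions drift, provided each arm keeps its conditional mean. This model has two natural benchmarks: the minimax stopping time over all drifts, and the smaller time attainable on a given stationary instance. We determine which pairs of times are attainable, to first order in $\log(1/\delta)$, for every pure exploration problem with finitely many answers. For each worst-case budget, one algorithm is fastest on all stationary instances at once.

When the correct answer is unique, as in best arm identification, both benchmarks are attained together. In good arm identification (GAI) they conflict. For the first good arm we compute the frontier for any number of arms. It is a polygon whose vertices come from a triangular system of differential equations. Minimax optimality can *force* reward maximization, at an unbounded loss on stationary instances, and we identify exactly when reward maximization can be beaten at no worst-case cost. In every problem, staying within a factor $\rho\in(1,2]$ of minimax costs at most a factor $\rho^2/(4(\rho-1))$ on stationary instances. This is sharp, so $4/3$ is the best factor attainable on both criteria.

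## 1 Introduction

Fixed-confidence pure exploration asks for a correct statement about the arm means, with error probability at most $\delta$, from as few samples as possible. Its optimality theory mostly assumes that each arm produces i.i.d. rewards. In a long experiment, however, the spread of the outcomes may change with time or in response to the experiment itself.

Cho, Meier, Gan and Kallus (2025) study a model that allows this. Rewards lie in $[0,1]$ and only the conditional means are fixed. Their task is GAI, in which the learner must name arms whose means exceed a threshold. They show that a reward-maximizing sampler, combined with a betting test, has minimax optimal stopping times. The worst case consists of Bernoulli rewards.

Most rewards are less noisy than Bernoulli rewards, and a steady arm with a modest mean can be certified much sooner than a noisy arm with the highest mean. An instance-optimal algorithm would sample the steady arm. Under drift this is a risk. The arm may turn noisy just before it is certified, and the evidence collected on it says nothing about the other arms. Can an algorithm exploit easy instances and keep the minimax guarantee? If not, what is the best compromise, and what role is left for reward maximization?

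**Contributions.** We answer these questions exactly in the limit $\delta\to0$.

1. For every problem with finitely many answers, the attainable pairs of worst-case and stationary stopping times are those of a control-and-stopping problem (Theorems 1 and 2).
2. For finding a good arm, we solve this control problem explicitly (Theorem 3).
3. We characterize when reward maximization is optimal, when it is suboptimal, and when it is unavoidable (Theorem 4).
4. Drift is free when the correct answer is unique. In general its price follows a sharp universal curve (Theorem 5), which one algorithm meets at all good-arm labeling times (Corollary 6).

**Outline.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 introduces the frontier and gives the lower bound. Section 5 presents the algorithm and its guarantees, and Section 6 works out an example. The proofs are in the appendix.

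## 2 Related Work

**Pure exploration with stationary rewards.** Garivier and Kaufmann (2016) obtained the optimal constant for best arm identification in exponential families, and we use their tracking rule. Degenne and Koolen (2019) extended the theory to problems with several correct answers. Nonparametric results include those of Agrawal, Juneja and Glynn (2020), Jourdan et al. (2022) and Degenne and Serré (2026). GAI was introduced by Kano et al. (2019), and Li and Cheung (2026) give finite-confidence bounds for the first good arm. Sandoval, Waudby-Smith and Jordan (2026) test a global null as quickly as an oracle that knows the most informative arm. These works concern stationary arms, which is one end of our frontier.

**Testing by betting.** Our test is built from the martingales of Waudby-Smith and Ramdas (2024) and the duality of Honda and Takemura (2010). Cho et al. (2025) supply the model and the minimax end of the frontier for GAI. One can also reach that end by rounding rewards to Bernoulli variables, as Agrawal and Goyal (2012) do for regret, but rounding discards every gain from low variance. Saha and Ramdas (2026) go beyond least favorable distributions in robust testing of a single stream, where no arm has to be chosen.

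**Trading off two guarantees.** Abbasi-Yadkori et al. (2018) show that stochastic and adversarial guarantees conflict in fixed-budget best arm identification. Their adversary controls the rewards, whereas ours cannot move the means. Our control problem resembles capital investment and multislope ski rental (Azar et al., 1999; Lotker et al., 2012), and our question resembles consistency–robustness trade-offs for online algorithms (Purohit et al., 2018). Spending accumulated slack on risky arms is an idea from conservative bandits (Wu et al., 2016). To our knowledge, neither the frontier below nor the conflict it describes was known.

## 3 Problem Formulation

In round $t$ the learner chooses $A_t\in[K]$, possibly using private randomness, and observes $X_t\in[0,1]$. Let $\mathcal F_t=\sigma(A_1,X_1,\dots,A_t,X_t)$. An *environment* specifies the law of $X_t$ given $\mathcal F_{t-1}$ and $A_t$. Following Cho et al. (2025), $\mathcal P(\mu)$ is the set of environments in which this law always has mean $\mu_{A_t}$. A *stationary instance* $\nu=(\nu_1,\dots,\nu_K)$ is an environment in which arm $a$ is i.i.d. with law $\nu_a$. We write $\mu$ for its mean vector.

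We assume that means lie in $\mathcal M=[\gamma,1-\gamma]^K$ for a known $\gamma>0$, which may be arbitrarily small. The reward laws are otherwise unrestricted.

A *problem* is a finite set of answers. Answer $i$ comes with the nonempty set $\Lambda_i\subseteq\mathcal M$ of mean vectors for which it is wrong. An *algorithm* is a family, indexed by $\delta$, of sampling rules, stopping times $\tau$ and outputs.

**Definition 1 (Error control).** An algorithm is *$\delta$-correct* if, for every $\delta$, every answer $i$, every $\lambda\in\Lambda_i$ and every $P\in\mathcal P(\lambda)$, it outputs $i$ with $P$-probability at most $\delta$.

Put $L=\log(1/\delta)$. We compare the stationary time $\mathbb E_\nu\tau/L$ with the worst-case constant
$$\mathrm{wc}(\mu)=\limsup_{\delta\to0}\ \sup_{P\in\mathcal P(\mu)}\frac{\mathbb E_P\tau}{L}.$$

**Good arm identification.** Fix $\xi\in(\gamma,1-\gamma)$ and call arm $a$ *good* if $\mu_a>\xi$. In the *first-good-arm problem*, answer $a\in[K]$ has $\Lambda_a=\{\lambda:\lambda_a\le\xi\}$, and the answer "none" is wrong whenever a good arm exists. Best arm identification, top-$k$ identification, thresholding and $\varepsilon$-best arm identification also fit the framework.

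## 4 Evidence Under Drift

### 4.1 Growth rates of bets

For a law $\nu$ on $[0,1]$ and $\lambda\in[\gamma,1-\gamma]$, let
$$I(\nu,\lambda)=\max_{\beta\in[-1/(1-\lambda),\,1/\lambda]}\mathbb E_\nu\log\big(1+\beta(X-\lambda)\big),$$
and let $\beta(\nu,\lambda)$ be a maximizer. For $\nu=\mathrm{Ber}(\mu)$, the value is the Bernoulli divergence $d(\mu,\lambda)$. No law with mean $\mu$ gives a smaller value.

Fix a stationary instance $\nu$. For $n,m\in\mathbb R_+^K$, define
$$\Gamma_i(n,m)=\inf_{\lambda\in\Lambda_i}\sum_a\big[n_aI(\nu_a,\lambda_a)+m_ad(\mu_a,\lambda_a)\big],\qquad \Gamma=\max_i\Gamma_i .$$
Thus $\Gamma_i$ is the evidence for answer $i$ after $n$ pulls under $\nu$ and $m$ pulls under Bernoulli rewards. With $|m|=\sum_am_a$, put
$$V(n)=\min\{|m|:\Gamma(n,m)\ge1\},\qquad B=V(0),\qquad T^*=\min\{|n|:\Gamma(n,0)\ge1\}.$$
We call a minimizer $m$ in $V(n)$ a *completion* of $n$. Its size is the time still needed, in units of $L$, if all rewards turn Bernoulli after $n$.

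The constant $B=B(\mu)$ is the minimax constant, and $T^*=T^*(\nu)\le B$ is the instance-optimal constant. We consider instances with $B<\infty$, that is, with $\mu$ outside the closure of some $\Lambda_i$.

### 4.2 Plans and the frontier

**Definition 2 (Plan).** A *plan* for $\nu$ is an adapted, coordinatewise nondecreasing process $n(t)\in\mathbb R_+^K$, on any filtered probability space, with $|n(t)|=t$ for all $t\ge0$. Its finishing time and its *exposure* are
$$T=\inf\{t:V(n(t))=0\},\qquad U_t=t\wedge T+V(n(t)),$$
with $U_\infty=T$. Its two costs are
$$S(n)=\mathbb E\,T,\qquad R(n)=\sup_\sigma\mathbb E\,U_\sigma,$$
where $\sigma$ ranges over stopping times.

A plan is a randomized allocation in continuous time. Its exposure $U_t$ is the total time needed if the rewards turn Bernoulli at time $t$.

**Definition 3 (Frontier).** For $r\in[B,\infty]$,
$$\Psi_\nu(r)=\lim_{\epsilon\downarrow0}\ \inf\{S(n):R(n)\le r+\epsilon\}.$$

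### 4.3 The lower bound

**Theorem 1 (Lower bound).** For every problem, every $\delta$-correct algorithm and every stationary instance $\nu$ with $B<\infty$, we have $\mathrm{wc}(\mu)\ge B$ and
$$\liminf_{\delta\to0}\frac{\mathbb E_\nu\tau}{L}\ \ge\ \Psi_\nu\big(\mathrm{wc}(\mu)\big)\ \ge\ T^*.$$

The proof (Appendix A.2) uses only environments that change once, from $\nu$ to Bernoulli rewards. The next section shows that more elaborate drift adds no difficulty.

## 5 Sampling Rules on the Frontier

### 5.1 An optimal algorithm

Let $W_1$ be the Wasserstein distance, and set
$$H=\log L,\qquad L'=(1+1/H)L,\qquad \kappa=L^{-1/12}.$$
A hat marks a quantity computed for the estimate $\hat\nu$ below.

**Algorithm 1.** The inputs are $\delta$ and a budget $\rho\ge1$. If $L<e$, go to Step 6.

1. *Estimate.* Pull each arm $n_0=\lceil\sqrt L\rceil$ times. Let $\hat\nu_a$ be the empirical law of its rewards, rounded down to multiples of $1/n_0$, and let $\hat\mu_a$ be the mean of $\hat\nu_a$. If $K\hat B>H$, go to Step 6.
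2. *Plan.* Among plans for $\hat\nu$ with $T\le H$ surely and $R\le(\rho+1/H)\hat B$, take one whose $S$ is within $1/H$ of the infimum. Privately draw a path $n(\cdot)$ from it.
3. *Track and monitor.* In round $j$ of this step, pull an arm maximizing $L'n_a(j/L')-N_a$, where $N_a$ counts its earlier pulls in this step. Let $\bar\nu_a$ be the empirical law of its rewards in this step. Let $k$ be the first round after which $N_aW_1(\bar\nu_a,\hat\nu_a)>L^{5/6}$ for some $a$. Put $\sigma=\min\{k/L',T\}$, and end this step after round $\lceil L'\sigma\rceil$.
4. *Complete.* Take a completion $m$ of $n(\sigma)$ for $\hat\nu$, and an answer $i$ with $\hat\Gamma_i(n(\sigma),m)\ge1$. Pull each arm $a$ another $\lceil L'm_a\rceil$ times.
5. *Test.* For $\lambda\in\mathcal M$, form the product over the rounds of Steps 3 and 4
$$E(\lambda)=\prod_t\big(1+(1-\kappa)\beta_t(\lambda)(X_t-\lambda_{A_t})\big).$$
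Here $\beta_t(\lambda)=\beta(\hat\nu_{A_t},\lambda_{A_t})$ in Step 3 and $\beta_t(\lambda)=\beta(\mathrm{Ber}(\hat\mu_{A_t}),\lambda_{A_t})$ in Step 4. If $\inf_{\lambda\in\Lambda_i}E(\lambda)\ge2/\delta$, output $i$ and stop.
6. *Fall back.* Sample the arms in turn, starting afresh. After $q$ samples per arm, form the box of radius $\sqrt{\log(8Kq^2/\delta)/(2q)}$ around the empirical means. Output the first answer $i$ for which the box misses $\Lambda_i$.

Step 2 is always feasible, since moving straight along a completion of $0$ gives $T\le\hat B$ and $R=\hat B$. Only finitely many values of $\hat\nu$ can occur, so the choice of plan raises no measurability issue.

**Theorem 2 (One algorithm attains the frontier).** For every problem and every $\rho\ge1$, Algorithm 1 is $\delta$-correct. For all $\mu$ with $B(\mu)<\infty$ and all stationary instances $\nu$ with mean $\mu$,
$$\mathrm{wc}(\mu)\le\rho B(\mu),\qquad \lim_{\delta\to0}\frac{\mathbb E_\nu\tau}{L}=\Psi_\nu\big(\rho B(\mu)\big).$$

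Together, Theorems 1 and 2 show that among the algorithms within a factor $\rho$ of minimax, Algorithm 1 is first-order fastest on every stationary instance. At $\rho=1$ it is the best possible minimax optimal algorithm in this sense.

### 5.2 The frontier for good arm identification

Consider the first-good-arm problem, and suppose that a good arm exists. For each good arm define
$$b_a=\frac1{d(\mu_a,\xi)},\qquad s_a=\frac1{I(\nu_a,\xi)},\qquad c_a=\frac{s_a}{b_a}\in(0,1].$$
Certifying arm $a$ takes time $b_a$ in the worst case and $s_a$ under $\nu$. We have
$$V(n)=\min_{a\text{ good}}\,(b_a-n_a/c_a)_+ .\tag{1}$$
We call $b_a-n_a/c_a$ the *level* of arm $a$. Bringing an unused arm down to level $y$ takes time
$$\ell_a(y)=s_a-c_ay.$$

Discard the arms that are not good. Then repeatedly discard an arm $a$ if another remaining arm $j$ has $b_j\le b_a$ and $s_j\le s_a$. Number the $J$ remaining arms so that
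$$b_1<\dots<b_J,\qquad s_1>\dots>s_J .$$
Then $c_1>\dots>c_J$, $B=b_1$ and $T^*=s_J$. Moreover, $\ell_j>0$ on $[0,b_1]$ for $j\ge2$.

For $a=J,J-1,\dots,1$, let $f_a$ be the solution on $[0,b_1]$ of
$$f_a(0)=0,\qquad f_a'=(1-c_a)\,\theta_a,\qquad \theta_a=\max\Big\{1,\ \max_{j>a}\frac{f_j-f_a}{\ell_j}\Big\}.\tag{2}$$
The right-hand side is continuous and Lipschitz in $f_a$, so the solution exists and is unique. Put
$$R_a=b_1+\ell_a(b_1),\qquad S_a=R_a-f_a(b_1).$$

**Theorem 3 (Explicit frontier).** For every $r\ge b_1$,
$$\Psi_\nu(r)=\min\Big\{\sum_ap_aS_a:\ \sum_ap_aR_a\le r\Big\},$$
where $p$ ranges over probability vectors on $[J]$.

The point $(R_a,S_a)$ is attained by the following plan, $\Pi_a$.

- First bring arm $a$ to level $b_1$ and make it the *leader*. Pulling the leader lowers the level $y=V$.
- While the leader $h$ has $\theta_h(y)>1$, let $j>h$ attain the maximum in (2). Switch to $j$ at hazard rate $(1-c_h)/\ell_j(y)$ per unit decrease of the level.
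- After a switch, pull $j$ for time $\ell_j(y)$, which brings it to the current level, and make it the leader.

A leader with $c_h<1$ runs ahead of its worst-case schedule and so earns slack. The plan stakes this slack at once in a fair lottery, whose prize is the time needed to catch up on a faster arm. The quantity $\theta_h$ is the marginal value of slack.

### 5.3 When is reward maximization the right rule?

Suppose that arm 1 is good and has the uniquely highest mean. A reward-maximizing sampler spends almost all pulls on it. Even with the best test, it then needs time $s_1L$.

**Theorem 4 (Reward maximization).** In the first-good-arm problem:

**(a)** If $J=1$, then $\Psi_\nu(B)=s_1=T^*$, so reward maximization is optimal on both criteria. If $J\ge2$, then $\Psi_\nu(B)>T^*$, so no algorithm is optimal on both.

**(b)** If $J\ge2$ and $\nu_1$ is not Bernoulli, then $\Psi_\nu(B)<s_1$. Reward maximization is then strictly beaten by a minimax optimal algorithm.

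**(c)** If $\nu_1$ is Bernoulli, every $\delta$-correct algorithm with $\mathrm{wc}(\mu)=B$ satisfies
$$\mathbb E_\nu\big[\#\{t\le\tau:A_t\ne1\}\big]=o(L),\qquad \mathbb E_\nu\tau\sim b_1L .$$
This holds even if the worst-case guarantee is required only for $\nu$ and for the environments that switch from $\nu$ to Bernoulli rewards at a deterministic time.

Part (c) is a converse to the message of Cho et al. (2025). On these instances the minimax guarantee requires reward maximization, however much sooner another arm could be certified.

### 5.4 The universal price of drift

Let $\varphi(\rho)=\rho^2/(4(\rho-1))$ for $1<\rho\le2$.

**Theorem 5 (Price of drift).**

**(a)** In any problem, if $\mu$ has a unique correct answer, then $\Psi_\nu(B)=T^*$.

**(b)** In any problem, $\Psi_\nu(\rho B)\le\varphi(\rho)\,T^*$ for all $\nu$ and all $\rho\in(1,2]$.

**(c)** In the first-good-arm problem with any $K\ge2$ and any $\xi$, the supremum of $\Psi_\nu(\rho B)/T^*$ over $\nu$ equals $\varphi(\rho)$ for $\rho\in(1,2]$. It is infinite for $\rho=1$.

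By (a), Algorithm 1 with $\rho=1$ is both minimax and instance optimal for best arm identification, top-$k$ identification and thresholding. Since $\varphi(4/3)=4/3$, parts (b) and (c) identify $4/3$ as the best common factor for general problems.

GAI also asks for each later good arm to be found early. Let $\tau_i$ be the time at which the $i$-th arm is labeled good, or the termination time if that comes first. Let $b_{(j)}$ and $s_{(j)}$ be the $j$-th smallest values of $b_a$ and $s_a$ over all good arms.

**Corollary 6 (All labeling times).** For each $\rho\in(1,2]$ there is one algorithm that mislabels an arm with probability at most $\delta$ and satisfies, for every $i$ up to the number of good arms,
$$\limsup_{\delta\to0}\sup_{P\in\mathcal P(\mu)}\frac{\mathbb E_P\tau_i}{L}\le\rho\sum_{j\le i}b_{(j)},\qquad \limsup_{\delta\to0}\frac{\mathbb E_\nu\tau_i}{L}\le\varphi(\rho)\sum_{j\le i}s_{(j)} .$$
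The two sums are lower bounds for every algorithm with this error guarantee. For the given $\rho$, the factor $\varphi(\rho)$ cannot be reduced, already at $i=1$.

## 6 A Worked Example

For $J=2$, we have $\theta_1(y)>1$ exactly when $y>s_2/c_1$, and (2) is linear in that range. Solving it shows that the frontier is the segment from $(b_1,S_1)$ to $(b_1+s_2-c_2b_1,\ s_2)$, where
$$S_1=s_2+c_1\int_{s_2/c_1}^{b_1}\Big(\frac{b_2-b_1}{b_2-y}\Big)^{(1-c_1)/c_2}dy .$$

Take $\xi=0.5$ and means $0.6$ and $0.55$, the good-arm means in the synthetic experiments of Cho et al. Let arm 2 be constant. The entries below are coefficients of $L$ computed from the formulas; they are not simulations.

| Law of arm 1 | Minimax $B$ | Reward maximization $s_1$ | Best minimax optimal $\Psi_\nu(B)$ | Instance optimal $T^*$ | Worst case needed for $T^*$ |
|---|---|---|---|---|---|
| $\mathrm{Ber}(0.6)$ | 49.7 | 49.7 | 49.7 | 10.5 | 57.5 |
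| $0.8\cdot\mathrm{Ber}(0.75)$ | 49.7 | 28.3 | 19.3 | 10.5 | 57.5 |

In the first row, minimax optimality rules out any speed-up, while a 16% concession in the worst case buys a factor of 4.7. In the second row, a minimax optimal algorithm is about a third faster than reward maximization.

## 7 Conclusions and Future Directions

Under drift with fixed means, minimax and instance optimality can conflict only when there is a choice of correct answer. We determined the trade-off for all finite-answer problems and solved it explicitly for the first good arm.

Our results are first order in $\log(1/\delta)$, and they assume that means are bounded away from 0 and 1. We do not claim that Step 2 is computationally efficient for general problems. The frontier is exact for environments that may react to the learner. For drift fixed in advance, Theorem 4(c) shows that the conflict persists, but the exact frontier remains open.

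## References

- Abbasi-Yadkori, Y., Bartlett, P., Gabillon, V., Malek, A. and Valko, M. (2018). Best of both worlds: stochastic & adversarial best-arm identification. *COLT*.
- Agrawal, S. and Goyal, N. (2012). Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*.
- Agrawal, S., Juneja, S. and Glynn, P. (2020). Optimal δ-correct best-arm selection for heavy-tailed distributions. *ALT*.
- Azar, Y., Bartal, Y., Feuerstein, E., Fiat, A., Leonardi, S. and Rosén, A. (1999). On capital investment. *Algorithmica*.
- Cho, B., Meier, D., Gan, K. and Kallus, N. (2025). Reward maximization for pure exploration: minimax optimal good arm identification for nonparametric multi-armed bandits. *AISTATS*; arXiv:2410.15564.
- Degenne, R. and Koolen, W. (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
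- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Jourdan, M., Degenne, R., Baudry, D., de Heide, R. and Kaufmann, E. (2022). Top two algorithms revisited. *NeurIPS*.
- Kano, H., Honda, J., Sakamaki, K., Matsuura, K., Nakamura, A. and Sugiyama, M. (2019). Good arm identification via bandit feedback. *Machine Learning*.
- Li, Z. and Cheung, W. C. (2026). Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
- Lotker, Z., Patt-Shamir, B. and Rawitz, D. (2012). Rent, lease, or buy: randomized algorithms for multislope ski rental. *SIAM J. Discrete Math.*
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Purohit, M., Svitkina, Z. and Kumar, R. (2018). Improving online algorithms via ML predictions. *NeurIPS*.
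- Saha, A. and Ramdas, A. (2026). Beyond least-favorable distribution pairs: asymptotically instance-optimal robust hypothesis testing. arXiv:2611.02130.
- Sandoval, R., Waudby-Smith, I. and Jordan, M. (2026). Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS-B*.
- Wu, Y., Shariff, R., Lattimore, T. and Szepesvári, C. (2016). Conservative bandits. *ICML*.

# Appendix

## A Proofs

### A.1 Preliminary Lemmas

**Lemma 1 (Bets).** Let $\nu$ be a law on $[0,1]$ with mean $\mu$, let $\lambda\in[\gamma,1-\gamma]$, and let $\beta=\beta(\nu,\lambda)$.

(a) We have $d(\mu,\lambda)\le I(\nu,\lambda)\le\log(1/\gamma)$, and $I(\nu,\lambda)=0$ if $\lambda=\mu$. If $\lambda\le\xi<\mu<1$, then $I(\nu,\lambda)\ge I(\nu,\xi)$, and $I(\nu,\xi)=d(\mu,\xi)$ only if $\nu$ is Bernoulli.

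(b) (Honda and Takemura, 2010.) There is a law $\nu^\lambda$ on $[0,1]$ with mean $\lambda$ such that $d\nu/d\nu^\lambda=1+\beta(x-\lambda)$.

(c) For $\kappa\in(0,1)$, the function $g(x)=\log(1+(1-\kappa)\beta(x-\lambda))$ is concave and $1/(\gamma\kappa)$-Lipschitz, and $\mathbb E_\nu g\ge(1-\kappa)I(\nu,\lambda)$. Consequently, for any law $\nu'$,
$$|I(\nu,\lambda)-I(\nu',\lambda)|\le\kappa\log(1/\gamma)+W_1(\nu,\nu')/(\gamma\kappa).$$

*Proof.* (a) The log-payoff of any bet is concave in $x$, so it lies above its chord. This gives $I\ge d$. The inequality is strict when the optimal Bernoulli bet is nonzero and $\nu$ charges $(0,1)$. Payoffs are at most $1/\gamma$, and Jensen's inequality gives $I(\nu,\mu)=0$. For $\xi<\mu$, Jensen's inequality also shows that the optimal bet against $\xi$ is nonnegative. That bet is admissible against $\lambda\le\xi$ and pays at least as much there.

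(b) If $\beta$ is interior, the first-order condition says that $\nu(dx)/(1+\beta(x-\lambda))$ has mass 1 and mean $\lambda$. If $\beta=1/\lambda$, it says that $(\lambda/x)\nu(dx)$ has mass at most 1. Placing the missing mass at 0 gives mean $\lambda$. The other endpoint is symmetric.

(c) The argument of the logarithm is at least $\kappa$, and $|\beta|\le1/\gamma$. Concavity of the logarithm gives $g(x)\ge(1-\kappa)\log(1+\beta(x-\lambda))$. Finally, $I(\nu',\lambda)\ge\mathbb E_{\nu'}g\ge\mathbb E_\nu g-W_1(\nu,\nu')/(\gamma\kappa)$, and the roles of $\nu$ and $\nu'$ can be exchanged. ∎

It follows that $\Gamma$ is nondecreasing, positively homogeneous and $\log(1/\gamma)$-Lipschitz in the $\ell_1$ norm. In particular $V\le B$, and every plan has $T\ge T^*$. Part (a) also gives (1).

**Lemma 2 (Truncation).** Given a plan $n$ and $t_0>0$, let $\tilde n$ follow $n$ until $t_0$ and then move straight along a completion of $n(t_0)$. Then
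$$\tilde T\le t_0+B,\qquad R(\tilde n)\le\sup_{\sigma\le t_0}\mathbb E\,U_\sigma,\qquad S(\tilde n)\le(1+B/t_0)\,\mathbb E[T\wedge t_0].$$

*Proof.* Let $m$ be the completion. Since $I\ge d$, we have $V(n(t_0)+um)\le(1-u)|m|$ for $u\in[0,1]$. Hence $\tilde U_t\le U_{t\wedge t_0}$ and $\tilde T\le T\wedge t_0+B\mathbf 1\{T>t_0\}$. To finish, use $\mathbb P(T>t_0)\le\mathbb E[T\wedge t_0]/t_0$. ∎

### A.2 Proof of Theorem 1

We read a plan off the algorithm, and then turn each stopping time of that plan into an environment.

For an $(\mathcal F_t)$-stopping time $k$, let $P^k\in\mathcal P(\mu)$ draw rewards from $\nu$ through round $k$ and from $\mathrm{Ber}(\mu_a)$ afterwards. Let the algorithm keep pulling arm 1 after it stops. Write $N(\cdot)$ for its vector of pull counts, linearly interpolated.

**Lemma 3.** There is $L_0\sim L$ with the following property. Consider the plan $n(t)=N(L_0t)/L_0$, with filtration $\mathcal F_{\lceil L_0t\rceil}$. For every fixed $t_0$,
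$$\sup_{\sigma\le t_0}P^{\lceil L_0\sigma\rceil}\big(\tau<L_0U_\sigma\big)\to0 .$$

*Proof.* **Step 1: stopping requires evidence.** Let $N^-$ and $N^+$ count the pulls made up to time $\tau$ in rounds $t\le k$ and $t>k$, respectively. We claim that, for fixed $\eta\in(0,1)$ and $C<\infty$,
$$\sup_kP^k\big(\tau\le CL,\ \Gamma(N^-,N^+)\le(1-\eta)L\big)\to0.\tag{3}$$

The coefficient vectors in the definition of $\Gamma_i$ form a bounded set. So there is a finite $\Lambda_i'\subseteq\Lambda_i$, independent of $L$, on which the minimum is within $\eta L/4$ of the infimum whenever $|n|+|m|\le CL$.

Fix $\lambda\in\Lambda_i'$. Let $Q\in\mathcal P(\lambda)$ draw rewards from $\nu_a^{\lambda_a}$ through round $k$ and from $\mathrm{Ber}(\lambda_a)$ afterwards. Let $Z$ be the log-likelihood ratio of $P^k$ to $Q$ at time $\tau$.

Realize $P^k$ with two i.i.d. reward sequences per arm. Then $Z$ is a sum of $2K$ partial sums of integrable i.i.d. variables, whose means are $I(\nu_a,\lambda_a)$ and $d(\mu_a,\lambda_a)$. By the strong law, outside an event of probability $o(1)$ that does not depend on $k$, the inequality $\tau\le CL$ implies
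$$Z\le\sum_a\big[N_a^-I(\nu_a,\lambda_a)+N_a^+d(\mu_a,\lambda_a)\big]+\eta L/4 .$$

Outside these finitely many exceptional events, if the event in (3) occurs and the output is $i$, then $Z\le(1-\eta/2)L$ for some $\lambda\in\Lambda_i'$. Error control under $Q$ gives
$$P^k\big(\text{output }i,\ Z\le(1-\eta/2)L\big)\le e^{(1-\eta/2)L}\delta\to0 .$$
Summing over the finitely many pairs $(i,\lambda)$ proves (3).

**Step 2: from evidence to exposure.** By a diagonal argument, (3) still holds when $\eta\to0$ and $C\to\infty$ slowly enough, with $\eta L\to\infty$. Set $L_0=(1-2\eta)L$ and $k=\lceil L_0\sigma\rceil$. Then $k$ is an $(\mathcal F_t)$-stopping time.

If $\tau>CL$, then $\tau\ge L_0(t_0+B)\ge L_0U_\sigma$ for large $L$. So suppose that $\Gamma(N^-,N^+)>(1-\eta)L$.

- If $\tau<k$, then $N^+=0$. Hence $T\le\tau/L_0<\sigma$ and $U_\sigma=T\le\tau/L_0$.
- If $\tau\ge k$, then $N^-$ differs from $L_0n(\sigma)$ by at most one pull. For large $L$ this gives $\Gamma(L_0n(\sigma),N^+)\ge L_0$, so $|N^+|\ge L_0V(n(\sigma))$. Therefore $\tau=k+|N^+|\ge L_0U_\sigma$. ∎

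The environments $\nu$ and $P^k$ agree through round $k$, and $U_\sigma\le t_0+B$ is determined by that round. Lemma 3 therefore gives, uniformly in $\sigma\le t_0$,
$$\mathbb E_\nu U_\sigma\le\mathbb E_{P^{\lceil L_0\sigma\rceil}}[\tau]/L_0+o(1).\tag{4}$$
Taking $\sigma=t_0$ in Lemma 3 also gives
$$\mathbb P_\nu\big(\tau<L_0(T\wedge t_0)\big)\to0,\tag{5}$$
because this event is decided within the first $\lceil L_0t_0\rceil$ rounds.

The choice $\sigma=0$ in (4) shows that $\mathrm{wc}(\mu)\ge B$. Now truncate the plan at $t_0$, with rewards drawn from $\nu$. By Lemma 2, (4) and (5),
$$R(\tilde n)\le\mathrm{wc}(\mu)+o(1),\qquad S(\tilde n)\le(1+B/t_0)\big(\mathbb E_\nu\tau/L_0+o(1)\big).$$
Hence $\Psi_\nu(\mathrm{wc}(\mu))\le(1+B/t_0)\liminf\mathbb E_\nu\tau/L$. Let $t_0\to\infty$. Finally, $\Psi_\nu\ge T^*$ because $T\ge T^*$. ∎

### A.3 Proof of Theorem 2

Constants below may depend on the problem, $\rho$ and $\mu$, but not on the environment in $\mathcal P(\mu)$.

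**Step 1: error control.** At the true mean $\mu$, the running product $E(\mu)$ is a nonnegative martingale started at 1. A wrong output in Step 5 requires $E(\mu)\ge2/\delta$, which has probability at most $\delta/2$. By the Azuma–Hoeffding inequality, some box in Step 6 misses $\mu$ with probability at most $\sum_q\delta/(4q^2)<\delta/2$. So the algorithm is $\delta$-correct.

If $B<\infty$, then $\mu$ is at positive distance from some $\Lambda_i$. The same inequality then shows that Step 6 takes $O(L)$ rounds in expectation, conditionally on any past. Steps 1–5 take $O(HL)$ rounds surely. An event of probability $o(1/H)$ therefore contributes $o(L)$ to $\mathbb E\tau$.

**Step 2: the test passes.** Let $\mathcal E$ be the event that, for every arm $a$:

- $|\hat\mu_a-\mu_a|\le L^{-1/5}$;
- the sum of $X_t-\mu_a$ over its pulls in Step 4 is at most $L^{4/5}$ in absolute value.

Azuma–Hoeffding gives $P(\mathcal E^c)=o(1/H)$. Put
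$$\zeta=\kappa\log(1/\gamma)+L^{-1/5}/(\gamma\kappa)=O(L^{-1/12}).$$
Since $1/B=\max_{|m|=1}\Gamma(0,m)$, Lemma 1(c) gives $|1/\hat B-1/B|\le\zeta$ whenever the first condition holds. In particular, $K\hat B\le H$ for large $L$.

In Step 3, the deficits $L'n_a(j/L')-N_a$ sum to 1 before each pull. The pulled arm thus has a positive deficit, so no deficit ever falls below $-1$. After the pull the deficits sum to 0, so none exceeds $K$. At the end of Step 3 we therefore have $N_a\ge L'n_a(\sigma)-K$. We also have $N_aW_1(\bar\nu_a,\hat\nu_a)\le L^{5/6}+1$, because one observation changes this quantity by at most 1.

By Lemma 1(c), the contribution of arm $a$ to $\log E(\lambda)$ in Step 3 is at least
$$(1-\kappa)N_aI(\hat\nu_a,\lambda_a)-O(L^{11/12}).$$
In Step 4, use the chord bound $g(x)\ge xg(1)+(1-x)g(0)$. On $\mathcal E$, the sum of $X_t-\hat\mu_a$ over the pulls of arm $a$ in that step is $O(HL^{4/5})$. So its contribution there is at least
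$$(1-\kappa)L'm_a\,d(\hat\mu_a,\lambda_a)-O(L^{11/12}).$$
Both bounds are uniform in $\lambda$. Since $\hat\Gamma_i(n(\sigma),m)\ge1$, we obtain on $\mathcal E$, for large $L$,
$$\inf_{\lambda\in\Lambda_i}\log E(\lambda)\ge(1-\kappa)L'-O(L^{11/12})\ge L+\log2 .$$
So Step 6 is not reached on $\mathcal E$.

**Step 3: the worst case.** Write $X_t$ as a function of the history, $A_t$ and a uniform variable $\omega_t$. Take the $\omega_t$ to be i.i.d. and independent of the learner's randomness. Condition on the data from Step 1 and on all the $\omega_t$. The plan is then fixed, and its path keeps its law.

Under this conditioning, the first $j$ rounds of Step 3 are a function of the path on $[0,j/L']$. Hence $\sigma$ is a stopping time of the plan. Steps 3 and 4 last at most $L'U_\sigma+K+1$ rounds, so their conditional expected length is at most
$$L'(\rho+1/H)\hat B+K+1 .$$
Step 1 of the algorithm takes $O(\sqrt L)$ rounds. Combining these bounds with the two preceding steps gives $\mathrm{wc}(\mu)\le\rho B$.

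**Step 4: stationary instances.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) implies that the empirical law of $q$ i.i.d. draws is farther than $x$ from their law, in $W_1$, with probability at most $2e^{-2qx^2}$. So with probability $1-o(1/H)$, for every $a$,
$$W_1(\hat\nu_a,\nu_a)\le L^{-1/5},\qquad N_aW_1(\bar\nu_a,\nu_a)\le L^{4/5}\ \text{ throughout Step 3}.$$
As $N_a=O(HL)$, the monitor is then never triggered, and $\sigma=T$. It remains to show that the chosen plan has $S\le\Psi_\nu(\rho B)+o(1)$ whenever the first of these bounds holds.

By Definition 3, there is a plan for $\nu$ with $R\le\rho B+B/(2H)$ and $S\le\Psi_\nu(\rho B)+1/H$. Truncate it at $H/2$, and call the result $n$. By Lemma 2, this does not increase $R$, multiplies $S$ by at most $1+2B/H$, and gives $T\le H/2+B$.

Lemma 1(c) gives $|\hat\Gamma(x,m)-\Gamma(x,m)|\le\zeta(|x|+|m|)$. Put $\alpha=1/(1-\zeta H)$. For $t\le T$, let $m$ be a completion of $n(t)$. Then $t+|m|\le H$ for large $L$, so $\hat\Gamma(\alpha n(t),\alpha m)\ge1$. Hence
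$$\hat V(\alpha n(t))\le\alpha V(n(t)).$$
Thus $t\mapsto\alpha n(t/\alpha)$ is a plan for $\hat\nu$ whose $T$, $R$ and $S$ are at most $\alpha$ times those of $n$.

Because $\zeta H^2\to0$ and $\hat B=B+O(\zeta)$, this plan is feasible in Step 2 of the algorithm for large $L$. Therefore $\limsup\mathbb E_\nu\tau/L\le\Psi_\nu(\rho B)$. Theorem 1 and the monotonicity of $\Psi_\nu$ give the matching lower bound. ∎

### A.4 Proof of Theorem 3

We verify the plans $\Pi_a$, establish a monotonicity property of (2), and then construct a randomized change point that no plan can beat.

First we justify discarding arms. If $b_j\le b_a$ and $s_j\le s_a$, redirecting all pulls of $a$ to $j$ does not increase (1). Neither does redirecting the pulls of an arm that is not good. So we may assume that plans use only the arms $1,\dots,J$.

**Step 1: the plans $\Pi_a$.** Let $M_t$ be $U_t$ plus the time remaining in the current catch-up phase, if there is one. Then $M_t\ge U_t$ and $M_0=R_a$. The process $M$ is constant during a catch-up.

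While arm $h$ leads, $M$ falls at rate $1-c_h$ per unit decrease of the level. If $\theta_h>1$, it also jumps by $\ell_j$ at rate $(1-c_h)/\ell_j$. So $M$ is a bounded supermartingale, and $R(\Pi_a)\le R_a$.

Now let $h$ denote the arm that is leading or catching up, and consider $M_t-f_h(y)$. When $\theta_h>1$, its drift per unit decrease of the level is
$$-(1-c_h)+(1-c_h)\theta_h+\frac{1-c_h}{\ell_j}\big(\ell_j-(f_j-f_h)\big)=0 .$$
When $\theta_h=1$ there are no jumps, and the drift is again zero. This bounded martingale starts at $S_a$ and ends at $T$, so $S(\Pi_a)=S_a$.

Drawing $a$ from $p$ at time 0 proves the upper bound in the theorem.

**Step 2: monotonicity.** For $j>a$, put $\phi_{aj}=(f_j-f_a)/\ell_j$. We claim that $\theta_a$ is nondecreasing in $y$, and that
$$f_j'\ge(1-c_a-c_j)\,\phi_{aj}\qquad\text{wherever }\phi_{aj}\ge0 .\tag{6}$$

We use downward induction on $a$, starting from $\theta_J\equiv1$. By the induction hypothesis, $f_j'$ is nonnegative and nondecreasing for $j>a$. Write $\chi=1-c_a-c_j$. Since $\ell_j'=-c_j$ and $\theta_a\ge\phi_{aj}$,
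$$\ell_j\phi_{aj}'=f_j'-(1-c_a)\theta_a+c_j\phi_{aj}\ \le\ f_j'-\chi\phi_{aj},\tag{7}$$
with equality wherever $\phi_{aj}=\theta_a$.

If $\chi\le0$, then (6) is trivial. Let $\chi>0$, and suppose that $\chi\phi_{aj}(y_1)>f_j'(y_1)$ for some $y_1$. Since $\phi_{aj}(0)=0$, there is a last $y_0<y_1$ with $\chi\phi_{aj}(y_0)=f_j'(y_1)$. On $(y_0,y_1]$ we have $\chi\phi_{aj}>f_j'(y_1)\ge f_j'$. So (7) makes $\phi_{aj}$ decreasing there, which is a contradiction. This proves (6).

By (6) and the equality case of (7), $\phi_{aj}'\ge0$ wherever $\phi_{aj}=\theta_a$. The function $\theta_a$ is a maximum of finitely many $C^1$ functions. Hence $\theta_a'\ge0$ almost everywhere, which completes the induction.

**Step 3: a potential.** For $\vartheta\ge1$, define
$$F_a(y,\vartheta)=\max\Big\{f_a(y),\ \max_{j>a}\big[f_j(y)-\vartheta\ell_j(y)\big]\Big\}.$$
Then $F_a(0,\vartheta)=0$, and $F_a$ has three further properties.

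(i) $F_a(y,\vartheta)=F_a(y,\min\{\vartheta,\theta_a(y)\})$. Indeed, $F_a(y,\vartheta)=f_a(y)$ whenever $\vartheta\ge\theta_a(y)$.

(ii) $F_a(y,\vartheta)\ge F_j(y,\vartheta)-\vartheta\ell_j(y)$ for $j>a$. This follows from the definition and $\ell_j\ge0$.

(iii) $\partial_yF_a(y,\vartheta)\ge(1-c_a)\min\{\vartheta,\theta_a(y)\}$ for almost every $y$. If $f_a$ attains the maximum, this follows from (2). If branch $j$ attains it, then $\phi_{aj}\ge\vartheta$. So (6) and $f_j'\ge0$ give $f_j'+\vartheta c_j\ge(1-c_a)\vartheta$.

**Step 4: a pathwise inequality.** Fix $\vartheta_0\ge1$ and a plan with $T<\infty$ almost surely. On $[0,T]$, let $y(t)=V(n(t))$ be the smallest level. Let $a(t)$ be the largest index of an arm that has had the smallest level at some time up to $t$.

The function $a(t)$ takes values $1=a_0<\dots<a_Q$, starting at times $0=t_0<\dots<t_Q$. Put $t_{Q+1}=T$ and $y_q=y(t_q)$. For $q\ge1$ we have
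$$n_{a_q}(t_q)=\ell_{a_q}(y_q).$$

Define
$$w(t)=\min\{\vartheta_q,\theta_{a_q}(y(t))\}\ \text{ on }[t_q,t_{q+1}),\qquad \vartheta_{q+1}=\min\{\vartheta_q,\theta_{a_q}(y_{q+1})\}.$$
The process $w$ is adapted and right-continuous, with values in $[1,\vartheta_0]$. By Step 2 it is nonincreasing, and $w(t)\ge\vartheta_q$ for $t<t_q$.

All the paths involved are Lipschitz. At almost every $t$, an arm $h$ with the smallest level satisfies $\dot n_h=c_h(-\dot y)$. Such an arm has $h\le a(t)$, so $c_h\ge c_{a(t)}$. The arms $a_q$ with $t_q>t$ have indices above $a(t)$ and so differ from $h$. Since $\sum_a\dot n_a=1$,
$$\dot U=1+\dot y\ \ge\ -(1-c_{a(t)})(-\dot y)+\sum_{q:\,t_q>t}\dot n_{a_q}.$$
Multiply by $w$, integrate, and apply (iii):
$$\int_0^Tw\,dU\ \ge\ -\sum_{q=0}^Q\big[F_{a_q}(y_q,\vartheta_q)-F_{a_q}(y_{q+1},\vartheta_q)\big]+\sum_{q=1}^Q\vartheta_q\ell_{a_q}(y_q).$$
By (i) and (ii), for $q\ge1$,
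$$F_{a_{q-1}}(y_q,\vartheta_{q-1})=F_{a_{q-1}}(y_q,\vartheta_q)\ge F_{a_q}(y_q,\vartheta_q)-\vartheta_q\ell_{a_q}(y_q).$$
The sum therefore telescopes, and
$$\int_0^Tw\,dU\ge-F_1(b_1,\vartheta_0).\tag{8}$$

**Step 5: a randomized change point.** For $u\in[1,\vartheta_0]$, let $\sigma_u=T\wedge\inf\{t:w(t)\le u\}$. This is a stopping time, and
$$U_{\sigma_u}=b_1+\int_0^T\mathbf 1\{w>u\}\,dU .$$
Integrate over $u$ and add the identity $T=b_1+\int_0^TdU$. Using (8) and $\ell_1(b_1)=0$, we get
$$T+\int_1^{\vartheta_0}U_{\sigma_u}\,du=\vartheta_0b_1+\int_0^Tw\,dU\ \ge\ \min_a\big[S_a+(\vartheta_0-1)R_a\big].$$
Take expectations and write $z=\vartheta_0-1$. Every plan with $R(n)<\infty$ then satisfies
$$S(n)+zR(n)\ge\min_a\,[S_a+zR_a]\qquad\text{for all }z\ge0 .$$
By linear programming duality, $R(n)\le r$ implies that $S(n)$ is at least the minimum in the theorem. That minimum is continuous in $r\ge b_1$, so it equals $\Psi_\nu(r)$. ∎

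### A.5 Proof of Theorem 4

Since $R_1=b_1<R_a$ for $a>1$, Theorem 3 gives $\Psi_\nu(B)=S_1=b_1-f_1(b_1)$.

**(a)** If $J=1$, then $f_1(y)=(1-c_1)y$, so $S_1=s_1=T^*$. If $J\ge2$, the plan $\Pi_1$ almost surely spends positive time on arm 1. It finishes either with arm 1, which takes at least $s_1>s_J$, or with another arm, which takes at least $s_J$ in addition to that time. So $T>s_J$ almost surely, and $S_1>T^*$.

**(b)** Lemma 1(a) gives $c_1<1$. By (2), $S_1\le s_1$, with equality only if $\theta_1\equiv1$. In that case $f_1(y)=(1-c_1)y$. Since $f_J(y)=(1-c_J)y$, we would have
$$\phi_{1J}(b_1)=\frac{s_1-c_Jb_1}{s_J-c_Jb_1}>1,$$
which contradicts $\theta_1\equiv1$.

**(c)** Here $c_1=1$. Take the plan of Lemma 3, and let $D(t)$ be its time spent off arm 1 up to $t\wedge T$. Choose $\ell>0$ with $\ell\le c_a(b_a-b_1)$ for every good arm $a\ne1$.

If $D(t)<\ell$, then arm 1 has the smallest level, so $U_t=b_1+D(t)$. In every case $U_t\ge D(t)$. For a deterministic $t$, inequality (4) uses only a deterministic change point and gives $\mathbb E_\nu U_t\le b_1+o(1)$. Since $D$ is 1-Lipschitz, for $t\ge\ell/2$ we obtain
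$$\mathbb E_\nu D(t)\le b_1\mathbb P_\nu(D(t)\ge\ell)+o(1)\le\frac{2b_1}{\ell}\,\mathbb E_\nu D(t-\ell/2)+o(1).$$
Induction from $D(0)=0$, in steps of $\ell/2$, shows that $\mathbb E_\nu D(t)\to0$ for every fixed $t$.

On the event $\{D(b_1+\ell)<\ell\}$, we have $T\le b_1+\ell$ and $n_1(T)=b_1$. By (5), the algorithm therefore pulls arm 1 at least $b_1L_0$ times before stopping, with probability tending to 1. The hypothesis gives $\mathbb E_\nu\tau\le(b_1+o(1))L$. Both claims follow. ∎

### A.6 Proof of Theorem 5

Let $m^*$ attain $B$ and let $n^*$ attain $T^*$. The *safe* plan moves straight along $m^*$ and has $T\le B$ and $U_t\le B$. The *fast* plan moves straight along $n^*$ and has $T=T^*$ and $U_t\le T^*+B$.

**(a)** Let $i$ be the correct answer. Every other answer $j$ has $\mu\in\Lambda_j$, so $\Gamma_j=0$. For $u\in[0,1]$,
$$\Gamma_i(un^*,(1-u)m^*)\ge u\,\Gamma_i(n^*,0)+(1-u)\,\Gamma_i(0,m^*)\ge1 .$$
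Along the fast plan, this gives $U_{uT^*}\le uT^*+(1-u)B\le B$. So that plan has $R=B$ and $S=T^*$.

**(b)** Put $x=B/T^*\ge1$. Use the fast plan with probability $p=\min\{1,(\rho-1)x\}$, and the safe plan otherwise. Then $R\le B+pT^*\le\rho B$. If $p=1$, then $S=T^*\le\varphi(\rho)T^*$. Otherwise
$$S/T^*\le p+(1-p)x=\rho x-(\rho-1)x^2\le\varphi(\rho).$$

**(c)** Fix $x>1$. Let arm 2 have the constant reward $\xi+\varepsilon$. Then $s_2=1/\log(1+\varepsilon/\xi)$, and $c_2=O(\varepsilon)$ as $\varepsilon\to0$. Let arm 1 be a good Bernoulli arm with $b_1=xs_2$. Such an arm exists for small $\varepsilon$, and its mean tends to $\xi$. Give all other arms means below $\xi$.

For small $\varepsilon$ we have $J=2$ and $f_1\equiv0$. The two points in Theorem 3 are $(b_1,b_1)$ and $(b_1+s_2(1-c_2x),\,s_2)$. Hence
$$\frac{\Psi_\nu(\rho B)}{T^*}=x-(x-1)\min\Big\{1,\frac{(\rho-1)x}{1-c_2x}\Big\}.$$
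For $\rho=1$ this equals $x$, which is arbitrary. For $1<\rho<2$, take $x=\rho/(2(\rho-1))$ and let $\varepsilon\to0$. The limit is $\varphi(\rho)$. The case $\rho=2$ follows from (b) and $\Psi_\nu\ge T^*$. ∎

### A.7 Proof of Corollary 6

Run Algorithm 1 for the first-good-arm problem on the unlabeled arms, with error level $\delta/K$. If it names an arm, label that arm good and repeat. If it answers "none", label the remaining arms as not good and terminate. Conditionally on the past, each stage faces an environment in the model, so a union bound controls the error.

Before stage $j$, at most $j-1$ arms have been removed. If $j$ is at most the number of good arms, the remaining problem therefore has $B\le b_{(j)}$ and $T^*\le s_{(j)}$. There are finitely many possible sets of remaining arms, and $\log(K/\delta)\sim L$. Summing the bounds of Theorems 2 and 5(b) over the stages gives the upper bounds.

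For the lower bounds, stop any algorithm with the stated error guarantee at $\tau_i$. It is then $\delta$-correct for the problem whose answers are the sets of $i$ arms, asserted to be good, together with "fewer than $i$ arms are good". By Lemma 1(a), this problem has
$$\Gamma(n,m)=\max_{G}\ \min_{a\in G}\ \big(n_a/s_a+m_a/b_a\big),$$
where $G$ ranges over sets of $i$ good arms. So $B=\sum_{j\le i}b_{(j)}$ and $T^*=\sum_{j\le i}s_{(j)}$, and Theorem 1 applies. Sharpness at $i=1$ follows from Theorems 1 and 5(c). ∎
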